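# Modified Search Directions in Interior Point Methods — A Short Convergence Proof for the Barrier Subproblem and the Size of the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wang's convergence theorem for modified search directions at a fixed barrier parameter. The constraint matrix has full row rank, the central point exists, the perturbed dual slacks lie between positive constants, and the steps satisfy the Goldstein-Armijo conditions for an $\ell_1$ merit function. One orthogonality relation shows that the search direction is comparable in length to the error, and convergence follows from a telescoping sum. The same relation gives the superlinear rate when the perturbed slacks converge to the central ones and unit steps are preferred, under the usual bound $1/2$ on the decrease constant.

The theorem asks for a "large enough" penalty parameter. We take this to mean that the parameter exceeds the central multipliers and yields a uniform margin of descent, as in Wang's proof. Such a margin is also necessary for convergence. For feasible or nearly feasible starting points the parameter can be fixed in advance. For arbitrary starting points an example shows that it cannot.

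## 1. Introduction

Interior point methods approach the linear programming problem

$$\min\ c^Tx \quad \text{s.t.}\quad Ax=b,\ \ x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, through the systems

$$Xz=\mu e,\qquad A^Ty+z=c,\qquad Ax=b, \tag{2}$$

with barrier parameter $\mu>0$. To make the Newton equations for (2) easier for preconditioned conjugate gradients, Wang [12] replaces the matrix $Z$ in the Jacobian by a positive diagonal matrix $\overline Z$ and solves

$$\begin{pmatrix} X&\overline Z&0\\ -I&0&A^T\\ 0&A&0\end{pmatrix}
\begin{pmatrix}\Delta z\\ \Delta x\\ -\Delta y\end{pmatrix}
=-\begin{pmatrix}Xz-\mu e\\ c-A^Ty-z\\ Ax-b\end{pmatrix}. \tag{3}$$

The primal step length comes from a line search on

$$M(x)=B(x)+\rho\|Ax-b\|_1,\qquad B(x)=c^Tx-\mu\sum_{i=1}^n\ln x_i . \tag{4}$$

The main convergence theorem, [12, Theorem 6], concerns arbitrary matrices $\overline Z_j$ with diagonal entries between two positive constants. It says that if $\rho$ is large enough, the primal iterates converge to the primal part $x^*$ of the solution of (2). Corollary 7 and Theorem 11 of [12] add dual convergence and a Q-superlinear rate.

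In this article we prove the theorem by one chain of inequalities. If $s_j$ is the rate at which $M$ decreases along $\Delta x_j$, and $\alpha_j$ is the step length, then up to constant factors

$$\|x_j-x^*\|^2\ \lesssim\ \|\Delta x_j\|^2\ \lesssim\ s_j\ \lesssim\ \alpha_js_j\ \lesssim\ M(x_j)-M(x_{j+1}).$$

The right side is summable. The first inequality, which holds in a weighted norm on the whole positive orthant, comes from subtracting the optimality conditions from the Newton equations.

The words "large enough" need care. In [12], $\rho$ is chosen so that a descent inequality holds on a level set, but that level set depends on $\rho$. We assume only a part of that inequality, only at the iterates, together with $\rho>\|y^*\|_\infty$; see (9). If the words are read instead as a threshold fixed in advance for an arbitrary infeasible start, we do not prove the theorem, because in that reading it is false (Proposition 8). Once $\rho>\|y^*\|_\infty$, our condition holds in every convergent run (Proposition 6), so it excludes no case in which the conclusion is true.

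We turn to related work. Wang's proof, which follows Gill, Murray, Ponceleón, and Saunders [4], uses four preparatory lemmas, a null space basis, and estimates for a reduced Hessian. The rate is then derived, for feasible iterates, from two theorems of Dennis and Moré [1], [2]. The shortest alternative we know treats (3) as a sequential quadratic programming step, as in Han [5] and Nocedal and Wright [9, Chapter 18]. One then extracts convergent subsequences of iterates and matrices, passes to the limit in the subproblem, and identifies the limit by uniqueness. The rate needs a separate argument. We keep the slope formula (6) from that theory. Lemma 2 replaces the limiting argument and also supplies the dual limits and the rate.

Our other tools are classical too. The bound from (12) is the usual exact penalty estimate [6], and the treatment of the step length goes back to Wolfe [13]. Orthogonality of primal and dual differences is standard in interior point analysis [14]. Bounding the error by the step is the method of Luo and Tseng [8], and Permenter [10] relates the Newton direction to a divergence from the central point for a different, geodesic, iteration. Failures of interior point methods on nonlinear problems were found by Wächter and Biegler [11] and by Leyffer [7]. Our example is in their spirit but has linear constraints.

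Section 2 contains the complete proofs of convergence and of the rate. Section 3, which those proofs do not use, examines the condition on $\rho$. We conclude in § 4.

### 1.1. Assumptions and Notations

Throughout, $\mu>0$ is fixed and

$(A1)$ $A$ has full row rank;

$(A2)$ system (2) has a solution $(x^*,y^*,z^*)$ with $x^*>0$ and $z^*>0$.

Assumption $(A2)$ is implicit in the statement of Wang's theorem. We do not need the further assumptions of [12] that the feasible set is compact and that $\{y_j\}$ is bounded.

The vector of ones is $e$, and $X$, $Z^*$, $\overline Z$ are the diagonal matrices of $x$, $z^*$, $\bar z$. The subscript $j$ counts iterations and is dropped when one iteration is discussed. The subscript $i$ denotes a component. We write

$$d=\Delta x,\quad w=y+\Delta y,\quad u=x-x^*,\quad r=Ax-b,\quad g=\nabla B(x)=c-\mu X^{-1}e,\quad H=X^{-1}\overline Z .$$

Unmarked norms are Euclidean, and $\|v\|_x^2=v^TX^{-1}v$. In § 2, the constants in $O(\cdot)$ are independent of $j$.

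## 2. Modified search directions for a fixed barrier parameter

### 2.1. The theoretical algorithm

Eliminating $\Delta z$ turns (3) into

$$Hd+g=A^Tw,\qquad Ad=-r,\qquad z+\Delta z=c-A^Tw. \tag{5}$$

Since $H$ is positive definite, $(A1)$ makes the solution unique. The vectors $d$ and $w$ depend only on $x$ and $\overline Z$.

The residual at $x+\alpha d$ is $(1-\alpha)r$. Hence the one-sided derivative of $M$ along $d$ is $M'(x;d)=-s$, where by (5)

$$s=\rho\|r\|_1-g^Td=d^THd+w^Tr+\rho\|r\|_1. \tag{6}$$

For fixed $0<\xi<\beta<1$, the Goldstein-Armijo conditions, in the form of [3] to which Wang refers, are

$$M(x+\alpha d)\le M(x)-\xi\alpha s, \tag{7}$$

$$M'(x+\alpha d;d)\ge-\beta s. \tag{8}$$

Goldstein's lower bound $M(x+\alpha d)\ge M(x)-\beta\alpha s$ implies (8) by convexity, so the two-sided form of the rule is covered as well.

**Algorithm 1 (The inner iteration).**

> Choose $x_0>0$, $\rho>0$, and $0<\Omega_Z\le\Lambda_Z$.
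> **for** $j=0,1,2,\dots$
> &emsp; Choose any $y_j$, any $z_j$, and any $\bar z_j$ with $\Omega_Ze\le\bar z_j\le\Lambda_Ze$.
> &emsp; Solve (3).
> &emsp; Choose $\alpha_j>0$ satisfying (7) and (8), with $x_{j+1}=x_j+\alpha_jd_j>0$.
> **end for**

We call $\rho$ *large enough* if

$$\rho>\|y^*\|_\infty\quad\text{and, for some }\kappa>0,\quad s_j\ge\kappa\|r_j\|_1\ \text{ for all } j. \tag{9}$$

The first requirement involves only the problem data. The second follows from inequality (21) of [12], which is what the choice of $\rho$ there is made to secure. By (6), it also holds whenever $\rho>\sup_j\|w_j\|_\infty$.

### 2.2. Convergence analysis

We first compare the direction with the error.

**Lemma 2.** *For every $x>0$ and $\Omega_Ze\le\bar z\le\Lambda_Ze$,*

$$X^{-1}(\overline Zd+Z^*u)=A^T(w-y^*),\qquad A(d+u)=0. \tag{10}$$

*Moreover, each of $\|d\|_x$ and $\|u\|_x$ is at most $C$ times the other, where $C$ depends only on $\Omega_Z$, $\Lambda_Z$, and $z^*$.*

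*Proof.* Since $c=A^Ty^*+z^*$ and $\mu e=Z^*x^*$,

$$g=A^Ty^*+X^{-1}Z^*u. \tag{11}$$

Substituting (11) and $r=Au$ in (5) gives (10). Thus $d+u$ is orthogonal to $X^{-1}(\overline Zd+Z^*u)$, that is,

$$\sum_i\frac{\bar z_id_i^2+z_i^*u_i^2}{x_i}=-\sum_i\frac{(\bar z_i+z_i^*)\,d_iu_i}{x_i}.$$

Choose $0<\Omega\le\Lambda$ such that $[\Omega,\Lambda]$ contains $[\Omega_Z,\Lambda_Z]$ and every $z_i^*$. The Cauchy-Schwarz inequality gives

$$\Omega\left(\|d\|_x^2+\|u\|_x^2\right)\le2\Lambda\|d\|_x\|u\|_x,$$

so $C=2\Lambda/\Omega$ works. ∎

We can now prove the main theorem.

**Theorem 3.** *Assume $(A1)$ and $(A2)$, and let $\{x_j\}$ be generated by Algorithm 1. If $\rho$ is large enough in the sense of (9), then $x_j\to x^*$.*

*Proof.* Substituting $c=A^Ty^*+z^*$ in (4),

$$M(x)=b^Ty^*+\sum_i\left(z_i^*x_i-\mu\ln x_i\right)+\left(\rho\|r\|_1+r^Ty^*\right). \tag{12}$$

The last term is nonnegative. The $i$-th summand is smallest at $x_i^*$ and tends to infinity as $x_i\to0$ or $x_i\to\infty$. By (7) and (9), $M(x_j)$ is nonincreasing. Hence $M(x_j)\ge M(x^*)$, and the components of $x_j$ are bounded above and away from zero.

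Lemma 2 now gives $\|u\|=O(\|d\|)$ and shows that $d$ is bounded. By (10) and $(A1)$, $w$ is bounded too. Then (6) and (9) give

$$\|d\|^2=O(d^THd)=O(s+\|r\|_1)=O(s).$$

If $\alpha<1$, direct differentiation yields

$$M'(x+\alpha d;d)=-s+\mu\alpha\sum_i\frac{d_i^2}{x_i(x_i+\alpha d_i)}. \tag{13}$$

Both $x$ and $x+\alpha d$ are iterates, so (8) implies $(1-\beta)s=O(\alpha\|d\|^2)=O(\alpha s)$. If $\alpha\ge1$, then $s\le\alpha s$ trivially. Combining these bounds with (7),

$$\|u_j\|^2=O(\|d_j\|^2)=O(s_j)=O(\alpha_js_j)=O\big(M(x_j)-M(x_{j+1})\big). \tag{14}$$

The last expression telescopes and $M(x_j)$ is bounded below. Therefore $\sum_j\|x_j-x^*\|^2<\infty$. ∎

**Corollary 4.** *Under the assumptions of Theorem 3, $y_j+\Delta y_j\to y^*$ and $z_j+\Delta z_j\to z^*$.*

*Proof.* Since $u_j\to0$, Lemma 2 gives $d_j\to0$. Then (10) and $(A1)$ give $w_j\to y^*$, and $z_j+\Delta z_j=c-A^Tw_j\to z^*$. ∎

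### 2.3. The rate of convergence

The proof of [12, Theorem 11] uses $\overline Z_j\to Z^*$ and the eventual choice of unit steps. We state the hypotheses for these explicitly. Unlike [12], we do not assume $Ax_0=b$.

**Theorem 5.** *In addition to the assumptions of Theorem 3, let $y_{j+1}=y_j+\Delta y_j$ and $z_{j+1}=z_j+\Delta z_j$. Suppose that $\overline Z_j\to Z^*$, that $\xi<1/2$, and that $\alpha_j=1$ is chosen whenever it is admissible. Then for all large $j$ we have $\alpha_j=1$ and*

$$\|(x_{j+1},y_{j+1},z_{j+1})-(x^*,y^*,z^*)\|=O\big(\|\bar z_j-z^*\|\,\|x_j-x^*\|\big). \tag{15}$$

*In particular, $(x_j,y_j,z_j)$ converges Q-superlinearly.*

*Proof.* Let $Q=d^THd$. For large $j$ we have $x+d>0$ and $\|w\|_\infty\le\rho$, so $s\ge Q$ by (6). Both $H$ and $\nabla^2B=\mu X^{-2}$ tend to the positive definite matrix $(X^*)^{-1}Z^*$. Taylor's formula and $g^Td=-Q-w^Tr$ therefore give, for large $j$,

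$$M(x+d)-M(x)=-s+\left(\tfrac12+o(1)\right)Q\le-\xi s,$$

$$M'(x+d;d)=g^Td+(1+o(1))Q+\rho\|r\|_1=\rho\|r\|_1-w^Tr+o(Q)\ge-\beta s.$$

So the unit step is taken.

The new primal error is then $v=u+d$, and (10) reads

$$Hv-X^{-1}(\overline Z-Z^*)u=A^T(w-y^*),\qquad Av=0.$$

Multiplying by $v^T$ gives $v^THv=v^TX^{-1}(\overline Z-Z^*)u$, so $\|v\|=O(\|\bar z-z^*\|\,\|u\|)$. The displayed equation gives the same bound for $A^T(w-y^*)=z^*-z_{j+1}$, and hence, by $(A1)$, for $w-y^*$. ∎

Wang's algorithm forms $\bar z_j$ from $z_j$ by altering the entries that are at most $\nu_j$, where $\nu_j\to0$, and then clipping to $[\Omega_Z,\Lambda_Z]$. Suppose that $\Omega_Ze\le z^*\le\Lambda_Ze$, without which $\overline Z_j\to Z^*$ is impossible. By Corollary 4, $z_j\to z^*>0$, so eventually only the clipping acts and $\|\bar z_j-z^*\|\le\|z_j-z^*\|$. Thus $\overline Z_j\to Z^*$, and under the other hypotheses of Theorem 5 the bound (15) even gives a Q-quadratic rate. The truncation of $y_j$ in [12] changes none of $d$, $w$, and $z+\Delta z$. It is eventually inactive when $y^*$ lies strictly inside the truncation bounds.

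## 3. The size of the penalty parameter

If $Ax_0=b$, then every $r_j$ vanishes and $\rho$ has no effect on the iteration. Theorem 3 then holds for every $\rho$.

Next, $w$ is a continuous function of $(x,\overline Z)$. So every compact subset $S$ of the open orthant has a threshold above which (9) holds for all runs that stay in $S$. This is the form of the argument in [12, Lemma 4]. The difficulty is that the level set containing the iterates can grow with $\rho$.

### 3.1. Necessity, and a threshold fixed in advance

Since $M$ is strictly convex, (7) can hold only if $s>0$ or $d=0$. In particular, $M(x_j)$ is nonincreasing in every run, and $s_j>0$ whenever $r_j\ne0$.

**Proposition 6.** *If $\rho>\|y^*\|_\infty$ and Algorithm 1 generates a sequence converging to $x^*$, then (9) holds.*

*Proof.* As in Corollary 4, $w_j\to y^*$. By (6), $s_j\ge\frac12(\rho-\|y^*\|_\infty)\|r_j\|_1$ for large $j$. For each of the finitely many other indices, either $r_j=0$ or $s_j>0$. ∎

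For nearly feasible starting points, the circularity can be removed.

**Proposition 7.** *There is an $\varepsilon_0>0$, depending only on $A,b,c,\mu,\Lambda_Z$, with the following property. If $x_0>0$ and $\|Ax_0-b\|_1<\varepsilon_0$, there is a $\rho_0$, depending only on these data and $x_0$, such that (9) holds in every run with $\rho\ge\rho_0$.*

*Proof.* By $(A1)$, choose $\varepsilon_1>0$ so that every vector of 1-norm at most $\varepsilon_1$ equals $Aq$ for some $q$ with all $|q_i|\le x_i^*/2$. Put $\varepsilon_0=\varepsilon_1\min\{1,\,2\min_iz_i^*/\Lambda_Z\}$. By (12) and $M(x_j)\le M(x_0)$,

$$(\rho-\|y^*\|_\infty)\|r_j\|_1\le B(x_0)-B(x^*)+\rho\|r_0\|_1 .$$

So $\|r_j\|_1\le\varepsilon_0$ for all $j$ once $\rho$ exceeds a threshold of the stated kind.

Consider an iterate with $r\ne0$, and let $\tau=\|r\|_1/\varepsilon_1$. Then $\tau\le1$ and $\tau\bar z_i\le2z_i^*$. Choose $q$ as above with $Aq=(1/\tau-1)r$, and set $p=\tau(u+q)$. Since $Ap=r$, (5) gives $(d+p)^T(Hd+g)=0$. Completing the square and using (11),

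$$g^Td\ \le\ \tfrac14p^THp-p^Tg\ \le\ -r^Ty^*+\tau\sum_i\frac{z_i^*(q_i^2-u_i^2)}{2x_i}.$$

A summand can be positive only if $|u_i|<x_i^*/2$. In that case $x_i>x_i^*/2$, and the summand is at most $z_i^*x_i^*/4=\mu/4$. Hence

$$g^Td\le\Big(\|y^*\|_\infty+\frac{n\mu}{4\varepsilon_1}\Big)\|r\|_1,$$

and (9) follows from (6) when $\rho$ also exceeds the constant in parentheses. ∎

### 3.2. An example with no threshold

Let $\mu=1$, $y_j=0$, and

$$A=\begin{pmatrix}1&-1&0\\0&1&1\end{pmatrix},\quad b=\begin{pmatrix}1\\2\end{pmatrix},\quad c=\left(\tfrac{21}4,0,0\right)^T,\quad x_0=(1,2,4)^T.$$

Take $\overline Z_0=I$, and $\overline Z_j=\operatorname{diag}(7,1,1)$ for $j\ge1$. The feasible set is compact and contains a positive point, so the assumptions of [12] and of § 1.1 hold. None of these data depends on $\rho$.

**Proposition 8.** *For these data, any $0<\xi<\beta<1$, and every sufficiently large $\rho$, there are step lengths satisfying (7) and (8) for which $\{x_j\}$ converges to a point with $Ax\ne b$.*

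*Proof.* Write $x=(\chi_1,\chi_2,\chi_3)^T$ and $d=(\delta_1,\delta_2,\delta_3)^T$. The null space of $A$ is spanned by $(1,1,-1)^T$. So for $\overline Z=\operatorname{diag}(t,1,1)$, system (5) determines $d$ through

$$\begin{gathered}\delta_1-\delta_2=1-\chi_1+\chi_2,\qquad \delta_2+\delta_3=2-\chi_2-\chi_3,\\[2pt] \frac{t\delta_1-1}{\chi_1}+\frac{\delta_2-1}{\chi_2}-\frac{\delta_3-1}{\chi_3}+\frac{21}4=0.\end{gathered} \tag{16}$$

*The first step.* We find $d_0=(-2,-4,0)^T$, $\|r_0\|_1=6$, and $s_0=6\rho+13/2$. The step $\alpha=(1-\varepsilon)/2$ leads to $x(\varepsilon)=(\varepsilon,2\varepsilon,4)^T$. It decreases $M$ by $(3\rho+21/4)(1-\varepsilon)+2\ln\varepsilon$, and

$$M'(x(\varepsilon);d_0)=4/\varepsilon-6\rho-21/2.$$

Let $J=[1/(60\rho),\,1/(2\rho)]$. Uniformly for $\varepsilon\in J$, the decrease is $3\rho-O(\ln\rho)$ and $\alpha s_0=3\rho+O(1)$. The derivative is positive on $J$ for large $\rho$. Thus every $x(\varepsilon)$ with $\varepsilon\in J$ is an admissible choice of $x_1$.

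*A point where the slope vanishes.* From now on $t=7$, and $d$ and $s$ are regarded as functions of $x$. Put $\chi_1=\varepsilon p$ and $\chi_2=\varepsilon q$, and multiply the last equation of (16) by $\varepsilon$. The resulting system is nonsingular at $\varepsilon=0$. So $d$ and $-\varepsilon g^Td$ are smooth functions of $(\varepsilon,p,q,\chi_3)$ near $(0,1,2,4)$, and they do not involve $\rho$. At $\varepsilon=0$ they satisfy

$$\delta_1=\frac{2p+q}{p+7q},\qquad \delta_2=\frac{p-6q}{p+7q},\qquad -\varepsilon g^Td=\sigma(p,q):=\frac{p^2-4pq+q^2}{pq(p+7q)} .$$

At $(p,q)=(1,2)$ these formulas give

$$\delta_1=\tfrac4{15},\quad \delta_2=-\tfrac{11}{15},\quad \sigma=-\tfrac1{10},\quad \sigma_p=-\tfrac{84}{900},\quad \sigma_q=\tfrac{87}{900}.$$

The residual at $x(\varepsilon)$ is $(1+\varepsilon)(-1,2)^T$, so on $J$

$$\varepsilon\,s(x(\varepsilon))=3\rho\varepsilon-\tfrac1{10}+O(\varepsilon).$$

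For large $\rho$ this is negative at the left end of $J$ and positive at the right end. Let $\bar\varepsilon$ be its largest zero in $J$, and let $\bar x=x(\bar\varepsilon)$.

The function $s$ is smooth near $\bar x$. Define $\gamma=-\nabla s^Td$ and $k=\sum_i\delta_i^2/\chi_i^2$, both evaluated at $\bar x$. The term $\rho\|r\|_1$ of $s$ contributes only $\rho\|r\|_1=O(1/\bar\varepsilon)$ to $\gamma$. Hence, as $\rho\to\infty$, the values above give

$$\bar\varepsilon^{\,2}\gamma\to-(\delta_1\sigma_p+\delta_2\sigma_q)=\tfrac{431}{4500},\qquad \bar\varepsilon^{\,2}k\to\delta_1^2+\tfrac14\delta_2^2=\tfrac{925}{4500}.$$

So $0<\gamma<k$ for all large $\rho$. Fix such a $\rho$.

*The remaining steps.* Let $x$ be near $\bar x$ with $s(x)>0$, and let $o(1)$ refer to $x\to\bar x$. By (13), equality holds in (8) for a step

$$\alpha=(1-\beta+o(1))\,s(x)/k.$$

This step also satisfies (7), because the derivative of $M$ along it is at most $-\beta s(x)$. Moreover,

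$$s(x+\alpha d)=s(x)-\alpha(\gamma+o(1))=\big(1-(1-\beta)\gamma/k+o(1)\big)\,s(x).$$

Hence there are constants $\theta<1$ and $K$, and a closed ball $U$ about $\bar x$ containing only positive infeasible points, such that

$$\|\alpha d\|\le Ks(x),\qquad 0<s(x+\alpha d)\le\theta s(x)$$

whenever $x\in U$ and $s(x)>0$.

Take $x_1=x(\varepsilon)$ with $\varepsilon>\bar\varepsilon$, so that $s(x_1)>0$. Choose $\varepsilon$ so close to $\bar\varepsilon$ that $\|x_1-\bar x\|+Ks(x_1)/(1-\theta)$ is less than the radius of $U$. By induction, the later iterates stay in $U$ and their displacements are bounded by a geometric series. They therefore converge to a point of $U$. ∎

## 4. Conclusion

Under $(A1)$ and $(A2)$, a modified search direction with bounded positive scaling is comparable in length to the error. When the penalty parameter satisfies (9), this fact and the line search conditions give convergence by a telescoping sum. The same identity gives the dual limits and, under the hypotheses of Theorem 5, the superlinear rate. Condition (9) can be secured in advance from a nearly feasible start. From an arbitrary start it must remain a hypothesis, since the iteration can stall for every sufficiently large fixed penalty parameter.
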